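# THE SPEED OF IMPROVEMENT ROUTINES IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Howard [8] solved finite dynamic programming problems by alternately evaluating a plan and improving it, and Eaton and Zadeh [4] showed how to combine two plans which have been evaluated. Blackwell [2, Theorem 8] extended both routines to arbitrary Borel sets of states. We ask how fast any routine built from such evaluations can be.

Let $\beta$ be the discount factor, put $H=1/(1-\beta)$, and scale returns to lie in $[0,1]$. In the worst case Howard's routine needs about $H\log(1/\epsilon)$ evaluations to find an $\epsilon$-optimal plan. Natural gradient and mirror descent methods have bounds of at least this order [3], [9], [19], and Johnson, Pike-Burke and Rebeschini [9] proved that the corresponding rate $\beta$ cannot be improved within the mirror descent family. Barua and Khodadadian [1] give a lower bound for natural gradient with a constant step. Lower bounds for methods which evaluate no plans are in [6], [11]. Interior point methods [12] depend less on $H$, but their iteration bounds grow with the number of states. We know of no earlier general routine whose count is $o(H)$ independently of the number of states, and of no lower bound covering all routines which evaluate plans.

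We allow a routine to learn about the law of motion in two ways. An *evaluation* gives the return from a stationary randomized plan, with the option of quitting, under a reward chosen by the routine. This is one linear equation of the kind Howard solves. A *look-ahead* gives tomorrow's expected value of a chosen function. Both are reported for every state and act. A *round* consists of one finite batch of evaluations and one of look-aheads. All other calculation is free.

For problems with $m\ge2$ acts, $m$ finite, we prove the following.

(1) *Howard's routine can be beaten by an unbounded factor.* With $\Lambda=H\log m$, a routine using one evaluation and one look-ahead per round finds an $\epsilon$-optimal stationary plan, on any Borel set of states, in at most
$$(1+o(1))\,\frac{\Lambda}{\log\Lambda}\,\log\frac9\epsilon$$
rounds, as $\Lambda\to\infty$. (Theorem 3).

(2) *This routine is asymptotically the fastest, constant included.* For fixed $m$, as $\beta\to1$ and $\epsilon\to0$, the least worst-case number of rounds among deterministic routines is asymptotic to
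$$\frac{H\log m}{\log H}\,\log\frac1\epsilon ,$$
however many plans are evaluated in each round. (Theorem 5(a)).

(3) *The order is determined for every number of acts.* For $\beta\ge\frac12$ and $\epsilon\le\frac12$, this least number plus one is within absolute constant factors of $H\min(1,\log m/\log H)\log(1/\epsilon)$. (Theorem 5(b)).

(4) *If no bound is placed on $m$, Howard's routine is exactly minimax* among deterministic routines with a given number of batches of evaluations and no separate look-aheads. (Theorem 5(c)).

(5) *If answers may err by a fixed $\delta>0$, the lower bound holds for randomized routines*, with $\delta$ subtracted from the loss. It then holds on finite state sets, and allows plans and rewards which depend on the whole history. (Theorem 6).

(6) *There is no such acceleration for two-person games.* Even with two acts and perfect information, a deterministic routine for estimating the value saves at most a factor 2 in batches over successive approximation. (Theorem 7).

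**2. Definitions and notation.** We follow [2]. The bounded Borel functions on a Borel set $X$ form the space $M(X)$, and $XY$ denotes a product. An inequality between functions is meant to hold everywhere. Logarithms are natural.

A *problem* has a Borel set $S$ of states, acts $A=\{1,\dots,m\}$, a law of motion $q$, a discount factor $0<\beta<1$, and an expected one-day reward $r\in M(SA)$ with $0\le r\le1-\beta$. An affine change brings any bounded reward into this range. For $u\in M(S)$ write
$$qu(s,a)=\int u(s')\,q(ds'\mid s,a),\qquad T_au=r(\cdot,a)+\beta\,qu(\cdot,a).$$
The return from a plan $\pi$ is $I(\pi)$ and the optimal return is $u^*$. The *loss* of $\pi$ is $\sup_s(u^*-I(\pi))(s)$, and $\pi$ is $\epsilon$-optimal if its loss is at most $\epsilon$.

By [2, Theorem 5], a monotone operator $U$ on $M(S)$ with $U(u+\gamma)=Uu+\beta\gamma$ for constants $\gamma$ has a unique fixed point $\hat u$, and $U^nu\to\hat u$ for every $u$. Iteration gives
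$$Uu\le u+\gamma\ \Rightarrow\ \hat u\le u+H\gamma,\qquad Uu\ge u-\gamma\ \Rightarrow\ \hat u\ge u-H\gamma.\tag{2.1}$$
The fixed point of $\max_aT_a$ is $u^*$ [2, Theorem 7]. The return from the stationary plan $f^{(\infty)}$ is the fixed point of $T_f$, where $T_fu(s)=T_{f(s)}u(s)$.

A *weight* is a nonnegative $w\in M(SA)$ with $\sum_aw(s,a)\le1$. It describes the plan which takes act $a$ with probability $w(s,a)$ and otherwise quits. An *evaluation* of $(w,c)$, where $c\in M(S)$, reports $x$ and $qx$, where $x$ is the unique bounded solution of
$$x=c+\beta\sum_aw(\cdot,a)\,qx(\cdot,a).\tag{2.2}$$
If $\sum_aw=1$ and $c=\sum_awr$, then $x$ is the ordinary return from $w$. A *look-ahead* at $v\in M(S)$ reports $qv$.

A *routine* knows $S,A,r,\beta$, but not $q$. It proceeds in *stages*, each a finite batch of evaluations or a finite batch of look-aheads. At the end it names a stationary plan, possibly randomized. Its questions and its final plan are arbitrary functions of the earlier answers. It uses $n$ *rounds* if it has at most $n$ stages of each kind. Let $N(m,\beta,\epsilon)$ be the least $n$ such that, for every $S$ and $r$, some routine of $n$ rounds names an $\epsilon$-optimal plan for every $q$.

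EXAMPLE 1. (Howard's routine). Let $f_0$ maximize $r$, and let $f_{n+1}$ maximize $T_aI(f_n^{(\infty)})$. The loss of $f_0^{(\infty)}$ is at most $\beta$, and $I(f_{n+1}^{(\infty)})\ge\max_aT_aI(f_n^{(\infty)})$ by [2, Theorem 8(a)]. So the loss after $n$ evaluations is at most $\beta^{n+1}$.

This is sharp with two acts. Let $S=\{0,1,2,\dots\}$, where $0$ is absorbing and pays $1-\beta$. At $s\ge1$ one may stay, receiving $\eta(1-\beta)$, or move to $s-1$, receiving nothing. If $0<\eta<\beta^{n+1}$, then $f_n$ moves only at $1,\dots,n$, and it loses $\beta^{n+1}-\eta$ at $n+1$.

**3. Smoothed operators.** For $\tau>0$ put
$$U_\tau u=\tau\log\sum_a\exp(T_au/\tau),$$
and put $U_0=\max_aT_a$. This smoothing is standard; see [5], [16]. Each $U_\tau$ satisfies the hypotheses of (2.1). Denote its fixed point by $u_\tau$, so that $u_0=u^*$.

Howard's routine raises a lower bound on $u^*$, whereas ours lowers an upper bound. Call $u\in M(S)$ *$(\tau,z)$-good* if
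$$U_\tau u\le u\qquad\text{and}\qquad u\le u_\tau+\tau z .$$
By (2.1), the first condition implies $u\ge u_\tau$.

THEOREM 1. (a) *For $0\le\sigma<\tau$,*
$$U_\sigma u\le U_\tau u\le U_\sigma u+(\tau-\sigma)\log m,\qquad u_\sigma\le u_\tau\le u_\sigma+(\tau-\sigma)\Lambda .$$

(b) *The constant $2$ is $(1/\Lambda,\Lambda)$-good.*

(c) *Let $K>1$ and $\theta=(1+\Lambda)/(K+\Lambda)$. Every $(\tau,1)$-good function is $(\theta\tau,K)$-good.*

(d) *If $u$ is $(\tau,1)$-good and $f(s)$ is the first act maximizing $T_au(s)$, the loss of $f^{(\infty)}$ is at most $\frac52\tau\Lambda$.*

PROOF. (a) The derivative of $\tau\log\sum_a e^{y_a/\tau}$ in $\tau$ is the entropy of the distribution proportional to $e^{y_a/\tau}$, which lies in $[0,\log m]$. The limit as $\tau\to0$ is $\max_a y_a$. This gives the first pair of inequalities, and (2.1) gives the second.

(b) For $\tau=1/\Lambda$ we have $\tau\log m=1-\beta$. Hence $U_\tau2\le2$ and $U_\tau1\ge1$. Thus $u_\tau\ge1$, and $2\le u_\tau+\tau\Lambda$.

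(c) By (a), $U_{\theta\tau}u\le u$ and
$$u-u_{\theta\tau}\le\tau+(1-\theta)\tau\Lambda=\theta\tau K.$$

(d) Since $u\ge u_\tau$,
$$T_fu\ge U_\tau u-\tau\log m\ge u_\tau-\tau\log m\ge u-\tau(1+\log m).$$
By (2.1), $I(f^{(\infty)})\ge u-H\tau(1+\log m)$. Finally $u\ge u^*$ and $1+\log m\le\frac52\log m$.

**4. An improvement of upper bounds.** The next theorem describes the one step which our routine repeats.

THEOREM 2. *Let $\tau>0$ and let $u$ be $(\tau,z)$-good. Put*
$$w(\cdot,a)=\exp\frac{T_au-u}{\tau},\qquad c=(1-\beta)\sum_aw(\cdot,a).$$
*Then $w$ is a weight. If $h$ is the solution of* (2.2) *for $(w,c)$, then*
$$u'=u+\tau\log h$$
*satisfies $u'\le u$ and is $(\tau,\ z-\log(1+z))$-good.*

PROOF. Write $w_a=w(\cdot,a)$. Since $\sum_a w_a=\exp((U_\tau u-u)/\tau)\le1$, $w$ is a weight. The function $h$ is the fixed point of the monotone contraction
$$Rv=\sum_aw_a\,\bigl(1-\beta+\beta\,qv(\cdot,a)\bigr),$$
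so $Rv\le v$ implies $h\le v$. In particular $h\le1$. Also $h\ge c$, and $c$ is bounded away from zero. Thus $u'\in M(S)$ and $u'\le u$.

Jensen's inequality gives $\exp(\beta\,q\log h)\le1-\beta+\beta\,qh$. Therefore
$$\sum_a\exp(T_au'/\tau)=e^{u/\tau}\sum_aw_a\exp\bigl(\beta\,(q\log h)(\cdot,a)\bigr)\le e^{u/\tau}Rh=e^{u'/\tau},$$
which says that $U_\tau u'\le u'$.

To bound $u'$ from above, put
$$d=\frac{u-u_\tau}{\tau},\qquad y_a=\beta\,qd(\cdot,a),\qquad p_a=\exp\frac{T_au_\tau-u_\tau}{\tau}.$$
Then $0\le d\le z$, $\sum_a p_a=1$ and $w_a=p_ae^{y_a-d}$. Because $w$ is a weight,
$$\sum_ap_ae^{y_a}\le e^d\le e^z.\tag{4.1}$$
The function $\psi(t)=t(1+z-\log t)$ is concave for $t>0$ and increasing for $t\le e^z$. For $v=1-d/(1+z)$, concavity and (4.1) give
$$Rv=\sum_aw_a\Bigl(1-\frac{y_a}{1+z}\Bigr)=\frac{e^{-d}}{1+z}\sum_ap_a\,\psi(e^{y_a})\le\frac{e^{-d}}{1+z}\,\psi(e^d)=v .$$
Hence $h\le v$, and
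$$\frac{u'-u_\tau}{\tau}\le d+\log\Bigl(1-\frac d{1+z}\Bigr).$$
The right side increases with $d$ on $[0,z]$, and equals $z-\log(1+z)$ at $d=z$.

REMARKS. Regard discounting as a chance $1-\beta$ that the process ends after each act. Then $h$ is the probability that it ends before the plan $w$ quits. Where the error $d$ is near its bound $z$, this probability is of order at most $1/z$. Taking its logarithm produces the gain $\log(1+z)$.

Howard's routine is Newton's method for the optimality equation [15]. The step above is Newton's method for the smoothed equation in the variable $e^{u/\tau}$. This is the variable in which Todorov's control problems [18] become linear. For a general law of motion the equation remains nonlinear.

Neither $\beta$ nor $m$ enters the recursion $z\mapsto z-\log(1+z)$. Since $z-\log(1+z)\le z^2/2$, convergence to $u_\tau$ is quadratic once $z\le1$.

**5. The routine.** Let $\nu(K)$ be the number of applications of $z\mapsto z-\log(1+z)$ needed to bring $K$ to $1$ or below. Fix $K>1$, and let $\theta$ be as in Theorem 1(c).

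Begin with $\tau=1/\Lambda$ and $u=2$, and apply the step of Theorem 2 $\nu(\Lambda)$ times. Next, replace $\tau$ by $\theta\tau$ and apply the step $\nu(K)$ times; do this
$$j=\lceil\log(3/\epsilon)/\log(1/\theta)\rceil$$
times in all. Finally, name the plan of Theorem 1(d).

THEOREM 3. *For every problem and every $0<\epsilon<1$, this routine names a nonrandomized stationary plan with loss at most $5\epsilon/6$. It uses $\nu(\Lambda)+j\nu(K)$ rounds, each with one evaluation and one look-ahead. For $K=\Lambda/\log\Lambda$ the number of rounds is at most*
$$(1+o(1))\frac{\Lambda}{\log\Lambda}\log\frac9\epsilon,$$
*where $o(1)$ depends only on $\Lambda$ and tends to $0$ as $\Lambda\to\infty$.*

PROOF. When $qu$ is known, a step requires one evaluation, for $h$. One look-ahead then gives $qu'$. Initially $qu=2$, and changing $\tau$ requires no question.

By Theorems 1(b), 1(c) and 2, $u$ is $(\tau,1)$-good at the end of each group of steps. At the end of the last group $\tau\Lambda=\theta^j\le\epsilon/3$, and Theorem 1(d) bounds the loss.

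For any $J\ge1$, a step lowers $z$ by at least $\log(1+J)$ while $z>J$, and by at least $\log2$ while $z>1$. So
$$\nu(K)\le K/\log(1+J)+J/\log2+2.$$
The choice $J=K/(\log K)^2$ gives $\nu(K)\le(1+o(1))K/\log K$ as $K\to\infty$. For $K=\Lambda/\log\Lambda$ we therefore have $\nu(K)\le(1+o(1))\Lambda/(\log\Lambda)^2$, while $\log(1/\theta)\sim1/\log\Lambda$. Thus
$$\nu(\Lambda)+j\nu(K)\le(1+o(1))\frac\Lambda{\log\Lambda}\Bigl(1+\log\frac3\epsilon\Bigr),$$
and $3e<9$.

**6. A lower bound for all routines.** We build the law of motion while answering the routine's questions, following the resisting oracle method of Nemirovsky and Yudin [14]. The building block is the familiar combination lock, in which $L$ correct acts must be taken in succession. Beside each lock we place a counterfeit, which has the same mean return as the lock under every plan proposed so far.

We need the following consequence of Lyapunov's convexity theorem [13]. Call a subset of $[0,1]$ of positive measure *neutral* for $v$ if $v$ has the same mean on it as on $[0,1]$.

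LEMMA. *Given finitely many functions in $M([0,1])$ and a positive integer $l$, the interval can be partitioned into $l$ Borel cells of equal measure, each neutral for all the functions.*

THEOREM 4. *Let $n,k\ge0$ and $L\ge1$ be integers. There are $S$ and $r$ such that every routine with at most $n$ evaluation stages and at most $k$ look-ahead stages has, for some $q$, loss at least*
$$\beta^k\bigl[\beta^L(1-m^{-L})\bigr]^{n+1}.$$

PROOF. The states lie in layers $0,1,\dots,(n+1)L+k$. Layer $0$ consists of two absorbing states, *win* and *lose*. Every other layer is a copy of $[0,1]$, from which the system moves down one layer. The reward is $1-\beta$ at *win* and $0$ elsewhere. An act *leads to* a set $E$ if it makes the next state uniform on $E$. We write $\bar v(E)$ for the mean of $v$ on $E$. By adding empty stages, we may suppose that the routine uses all that it is allowed.

Once a question is answered, we *record* the function $x$ or $v$ in it. Between stages we keep a law of motion and an integer $t$ with four properties.

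(i) Above layer $t$, every act leads to the whole of the next lower layer.

(ii) Layer $t$ is divided into a good set $G$ and a bad set $B$, on which the optimal return has constant values $g$ and $g-\Delta$, with $\Delta>0$.

(iii) Every recorded function has the same mean on $G$ as on $B$.

(iv) All answers given so far are correct for the current law.

Initially $t=0$, $G=\{win\}$, $B=\{lose\}$ and $g=\Delta=1$.

*Look-ahead stage.* Divide layer $t+1$ into two cells $G',B'$, neutral for the recorded functions and for those just submitted. Let every act lead from $G'$ to $G$, and from $B'$ to $B$. Answer according to this law, and replace $t,G,B$ by $t+1,G',B'$. Properties (i)–(iii) persist, and $\Delta$ is multiplied by $\beta$.

*Evaluation stage.* For $1\le j\le L$, divide layer $t+j$ into cells
$$G_{j1},\dots,G_{jm},\ C_j,\ B_j$$
of equal measure, omitting $B_j$ when $j=L$. Choose them neutral for the recorded functions, and for $c$ and each $w(\cdot,a)$ in every pair $(w,c)$ just submitted. Put $G_j=\bigcup_aG_{ja}$, $G_0=C_0=G$ and $B_0=B$. Change the law as follows.

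- From $G_{ja}$, act $a$ leads to $G_{j-1}$ and the other acts lead to $B_{j-1}$.
- From $C_j$, every act leads to $C_{j-1}$ with probability $1/m$, and otherwise to $B_{j-1}$.
- From $B_j$, every act leads to $B_{j-1}$.

Answer according to this law, and replace $t,G,B$ by $t+L,G_L,C_L$.

By induction on $j$, the optimal returns on $G_j$, $B_j$ and $C_j$ are respectively
$$\beta^jg,\qquad\beta^j(g-\Delta),\qquad\beta^j(g-\Delta+m^{-j}\Delta).$$
So (ii) persists, and $\Delta$ is multiplied by $\beta^L(1-m^{-L})$.

Property (iii) holds for the old functions by neutrality. Let $x$ solve (2.2) for a new pair $(w,c)$, and let $\bar c$ and $\bar w$ be the means of $c$ and $\sum_aw(\cdot,a)$ on the layer containing $G_j$. Average (2.2) over $G_{ja}$ and then over $a$. Average it also over $C_j$. By neutrality,
$$\bar x(G_j)=\bar c+\beta\bar w\Bigl[\tfrac1m\,\bar x(G_{j-1})+\bigl(1-\tfrac1m\bigr)\bar x(B_{j-1})\Bigr],$$
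$$\bar x(C_j)=\bar c+\beta\bar w\Bigl[\tfrac1m\,\bar x(C_{j-1})+\bigl(1-\tfrac1m\bigr)\bar x(B_{j-1})\Bigr].$$
Since $G_0=C_0$, it follows that $\bar x(G_L)=\bar x(C_L)$, which is (iii).

In both kinds of stage, we replaced the uniform distribution on a layer by mixtures of uniform distributions on sets neutral for every previously recorded $v$. So $qv$ is unchanged for each such $v$. Earlier look-aheads therefore remain correct, and each earlier $x$ still solves its equation (2.2). This proves (iv).

When the routine names its plan, treat that plan, with the true reward, as one more evaluation stage. This completes the law $q$. By (iv), the routine run on $q$ receives the answers we gave and names the same plan. The return $x$ from that plan satisfies
$$\bar x(G)=\bar x(B)\le g-\Delta .$$
So it loses at least $\Delta$ at some state of $G$, and $\Delta$ now has the value stated.

THEOREM 5. (a) *For fixed $m$, as $\beta\to1$ and $\epsilon\to0$ in any manner,*
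$$N(m,\beta,\epsilon)\sim\frac{H\log m}{\log H}\log\frac1\epsilon .$$

(b) *There is an absolute constant $C$ such that, for $m\ge2$, $\beta\ge\frac12$ and $0<\epsilon\le\frac12$,*
$$\frac18\le\frac{N(m,\beta,\epsilon)+1}{H\min(1,\log m/\log H)\log(1/\epsilon)}\le C .$$

(c) *The least loss which can be guaranteed for all finite $m$, with $n$ evaluation stages and no look-ahead stage, is $\beta^{n+1}$. Howard's routine attains it.*

PROOF. In Theorem 4 take $k=n$ and $L=\lceil\log H/\log m\rceil$. Then $1-m^{-L}\ge\beta$, so the worst-case loss after $n$ rounds is at least $\beta^{(L+2)(n+1)}$. Hence
$$N+1\ge\frac{\log(1/\epsilon)}{(L+2)\log(1/\beta)}.\tag{6.1}$$

(a) For fixed $m$, the denominator in (6.1) is asymptotic to $\log H/(H\log m)$. Theorem 3 gives the matching upper bound, since $\log\Lambda\sim\log H$.

(b) In (6.1) we have $\log(1/\beta)\le2/H$ and $L+2\le4\max(1,\log H/\log m)$. This gives the lower bound. Example 1 gives $N\le H\log(1/\epsilon)$, which suffices when $m\ge H$ or when $H$ is below any fixed bound. For large $H$ we have $\log\Lambda\ge\frac12\log H$, and Theorem 3 covers the remaining case.

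(c) Take $L=1$ and $k=0$ in Theorem 4, let $m\to\infty$, and compare with Example 1.

REMARKS. These results count rounds, not arithmetic operations. The routine of Section 5 evaluates an auxiliary reward under plans which may quit. We do not know whether its speed can be attained by evaluating only the true returns from ordinary plans.

**7. Further results.** The law in Theorem 4 was chosen in response to the questions, so the proof does not apply to a routine which tosses coins. We can treat such routines if the answers may contain small errors, as in Kearns' statistical query model [10]. We make no claim about randomized routines with exact answers.

A *generalized routine* with parameters $n,M,\delta$ may randomize, and has $n$ rounds of two stages each. In the first stage it names at most $M$ pairs $(\pi,\varphi)$, where $\pi$ is any plan and $\varphi$ is a Borel function of the entire history with $|\varphi|\le1$. For every initial state it is told, to within $\delta$, the expectation of $\varphi$ under $\pi$. Up to scale, this includes the evaluations of Section 2. In the second stage it names at most $M$ functions $v$ with $|v|\le1$, and is told $qv$ to within $\delta$. At the end it may name any plan.

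THEOREM 6. *Let $n,L,M$ be positive integers and $0<\delta<1$. There are a finite $S$, of size polynomial in $n,L,m,1/\delta,\log M$, and a reward $r$ with the following property. For every generalized routine there are a law $q$ and a rule for answering such that, with probability at least $1-\delta$, all answers are correct to within $\delta$ and the plan named has loss at least*
$$\beta^n\bigl[\beta^L(1-m^{-L})\bigr]^{n+1}-\delta .$$

PROOF. Arrange $D=(n+1)L+n$ layers above layer $0$ in $2n+1$ blocks. The odd blocks have the cells and moves used for an evaluation stage in Theorem 4, and the even blocks have those used for a look-ahead stage. Let $t_i$ be the top layer of block $i$, with $t_0=0$.

Each of these layers now has $J$ states, assigned independently and uniformly to its cells, of which there are at most $m+2$. A move first selects a cell, with the same probabilities as before. It then selects a state uniformly in that cell, or in the layer if the cell is empty. This defines a random law $q$. If no cell is empty, the optimal returns are those already calculated.

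Let $q_i$ agree with $q$ up to layer $t_i$, lead from layer $t_i+1$ to the bad set of layer $t_i$, and lead from each higher layer to the whole of the next. Answer stage $i$ as though the law were $q_i$. Count the final plan, paired with the total discounted reward, as the question at stage $2n+1$. The questions at stage $i$ then depend only on the coins and on the cells up to layer $t_{i-1}$. Condition on these, and call the higher layers *fresh*.

For a question $(\pi,\varphi)$ define an *ideal* process as follows. When a cell $E$ of a fresh layer is selected, the next state is drawn uniformly from the whole layer, and then moves as though it belonged to $E$. Let $F(\eta,s,E)$ be the ideal conditional expectation of $\varphi$, given the preceding history $\eta$ (possibly empty), the new state $s$ and the selected cell $E$. This function does not depend on the actual assignment of fresh states to cells.

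Each cell has at least $J/(2m+4)$ members, except with probability at most $\exp(-J/(8m+16))$. Given its size, it is a uniformly chosen subset. Put $\gamma=\delta/(2D)$. By Hoeffding's inequality for sampling without replacement [7], the means of $F(\eta,\cdot,E)$ over such a cell $E$ and over its layer differ by at most $\gamma$, except with probability at most
$$2\exp\bigl(-\gamma^2J/(4m+8)\bigr).$$
The same holds for a look-ahead function $v$. In all there are at most $(2n+1)M(m+2)D^2(mJ)^D$ such comparisons. So, for some $J$ of polynomial size, with probability at least $1-\delta$ no cell is empty and all the comparisons hold. Assume that they do. Induction upward through the fresh layers shows that expectations of $\varphi$, under $q$ or under $q_i$, are within $D\gamma=\delta/2$ of their ideal values.

For initial states up to layer $t_i$, the answers at stage $i$ are exact. For higher initial states, a look-ahead under either law is within $\gamma$ of the mean of $v$ over the next layer. For an evaluation from such a state, the ideal processes of $q$ and $q_i$ give the same distribution to the history. Indeed, their new states in fresh layers are independent and uniform. Whether block $i$ is entered through its lock or its counterfeit, the system then reaches the good set of layer $t_{i-1}$ with probability $m^{-L}$, and otherwise the bad set, independently of the preceding states and acts. Thus every answer is correct to within $\delta$.

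At stage $2n+1$ the same argument shows that the expected returns from the final plan, on entering the good and the bad set of layer $D$, differ by at most $\delta$. The bound on the loss follows as in Theorem 4. Finally, by averaging, some fixed assignment to cells gives all this with probability at least $1-\delta$ over the coins.

The routine of Section 5 tolerates such errors when $\delta$ is small enough, depending only on $m,\beta,\epsilon$. Its exact iterates lie in $[0,2]$ and its values of $\tau$ are bounded below, so its functions $h$ are bounded away from zero independently of $S$ and $q$. If perturbed weights are divided by $\max(1,\sum_aw)$, each of its finitely many steps is uniformly continuous in the supremum norm near the exact values. An error $\gamma$ in the last $T_au$ adds at most $2H\gamma$ to the bound in Theorem 1(d), and Theorem 3 leaves a margin of $\epsilon/6$.

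Our last result concerns games. Suppose that each state is known to belong to a maximizer or to a minimizer, who chooses the act there. As in Shapley [17], the value is the fixed point of the operator which takes $\max_aT_a$ at states of the first kind and $\min_aT_a$ at the others. Successive approximation from the constant $\frac12$ estimates the value to within $\frac12\beta^{k+1}$ after $k$ look-aheads. Consider deterministic routines with the exact questions of Section 2, which end by naming an estimate in $M(S)$.

THEOREM 7. *For $m=2$ and any $n,k\ge0$, there are $S$, $r$ and a division of $S$ between the players such that every routine with at most $n$ evaluation stages and at most $k$ look-ahead stages errs by at least $\frac12\beta^{2n+k+1}$, for some $q$ and some state.*

PROOF. Repeat the proof of Theorem 4 with $2n+k+1$ layers above layer $0$, belonging alternately to the two players. At an evaluation stage use two layers, divided into neutral cells as before.

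The lower layer has cells $P,Q,X_1,X_2$. Both acts lead from $P$ to $G$, and both lead from $Q$ to $B$. From $X_a$, act $a$ leads to $G$ and the other act to $B$. Put $X=X_1\cup X_2$.

The upper layer has cells $Y_1,Y_2,Z$. From $Y_a$, act $a$ leads to $P$ and the other act to $Q$. Both acts lead from $Z$ to $X$. Put $Y=Y_1\cup Y_2$.

Averaging (2.2) gives $\bar x(X)=\frac12(\bar x(P)+\bar x(Q))$, and hence $\bar x(Y)=\bar x(Z)$. If the upper layer is the maximizer's, the values on $Y$ and $Z$ are $\beta^2g$ and $\beta^2(g-\Delta)$. Otherwise they are interchanged. So $Y$ and $Z$ serve as the new good and bad sets, in the appropriate order, and $\Delta$ is multiplied by $\beta^2$.

Treat the final estimate as one more look-ahead. It then has equal means on two sets on which the values are constants differing by $\beta^{2n+k+1}$, so it errs somewhere by at least half that amount.
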